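# An elementary proof of the convergence of the central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halická, de Klerk, and Roos [*SIAM J. Optim.*, 12 (2002), pp. 1090–1099] proved that the central path converges for every strictly feasible primal-dual pair of semidefinite programs with linearly independent constraints. Their proof, like the others known to us, relies on real algebraic geometry or its generalizations. We prove the same theorem from Cramer's rule and the fact that polynomials of bounded degree form a finite-dimensional space. Strict complementarity is not assumed. We also simplify their proof that the limit need not be the analytic center of the optimal set, by giving an example whose central path is a parabola.

**Key words.** semidefinite optimization, central path, convergence, analytic center, linear algebra method

**AMS subject classifications.** 90C22, 90C51

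## 1. Introduction.

Interior point methods for semidefinite optimization (SDO) are designed around the central path, so it matters whether this curve has an endpoint and where the endpoint lies. Halická, de Klerk, and Roos [10] showed that the path converges, and that without strict complementarity its limit can differ from the analytic center of the optimal set. In this paper we give simpler proofs of both results. Our main concern is the convergence theorem [10, Theorem A.3].

We begin by fixing the setting, reviewing the earlier proofs, and collecting the basic properties of the path.

### 1.1. The central path and earlier convergence proofs.

Write $S^n$ for the real symmetric matrices of order $n$, and put $M\bullet N=\operatorname{trace}(MN)$. The symbols $\succeq 0$ and $\succ 0$ indicate positive semidefiniteness and positive definiteness. Given $A_1,\dots,A_m,C\in S^n$ and $b\in\mathbb R^m$, the primal and dual problems are

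$$\text{(P)}\qquad \min_{X\in S^n}\{C\bullet X \;:\; A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$\text{(D)}\qquad \max_{y\in\mathbb R^m,\,S\in S^n}\Big\{b^Ty \;:\; \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Our standing assumptions are those of [10]: the $A_i$ are linearly independent, and there are feasible solutions $X^0$ and $(y^0,S^0)$ with $X^0\succ0$ and $S^0\succ0$. Under these assumptions the system

$$A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m y_iA_i+S=C,\qquad XS=\mu I,\qquad X,S\succ0 \tag{1}$$

has exactly one solution $(X(\mu),y(\mu),S(\mu))$ for each $\mu>0$ (see, e.g., [13]). These solutions form the *central path*. This fact, which is needed just to define the path, is the only result that we take from the optimization literature.

The path is easily seen to be bounded as $\mu\downarrow0$, so the difficulty is to exclude oscillation. Convexity alone does not do this: Bolte and Pauwels [5] construct a Legendre function on a square whose central path has two distinct limit points.

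For linear complementarity problems, Kojima et al. [12] proved convergence using algebraic geometry. For SDO, the proof in [10] applies Milnor's curve selection lemma. Graña Drummond and Peterzil [9] cover a larger class of convex problems by means of o-minimality. The shortest argument that we know is the one recorded by Basu and Mohammad-Nezhad [2]: the path is bounded and semialgebraic, and hence extends continuously to $\mu=0$ by [3, Proposition 3.18]. Recent work on weighted paths [15] uses the same framework. In that argument the exclusion of oscillation is left entirely to the general theory, namely the projection theorem for semialgebraic sets and the structure of semialgebraic functions of one variable.

The proof in section 2 needs none of these results and does not reprove any of them. If a coordinate of the path oscillated, it would cross some level infinitely often with nonzero derivative. We write down one determinant that is nonzero at each crossing point and zero at the midpoint of any two. A dimension count shows that no polynomial can behave in this way on an infinite set.

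The ingredients have precedents. Our determinant is a form of the classical Bezoutian, which vanishes at pairs of distinct solutions of a polynomial system and equals the Jacobian determinant on the diagonal (see [4]). The dimension count is the linear algebra method of combinatorics, as in Koornwinder [14], and a midpoint condition of this kind occurs in the work of Croot, Lev, and Pach [6]. Dedieu, Malajovich, and Shub [7] studied the central path in linear optimization by counting nonsingular solutions with Bézout's theorem. That theorem could also bound our crossings, and it has an elementary but considerably longer proof by algebraic dependence and Hensel lifting [16], [1]. Our contribution is to combine the Bezoutian and the dimension count into a direct convergence proof, which to our knowledge has not been done before.

### 1.2. Basic properties of the central path.

We eliminate $S$ from (1) and let $X$ range over all real $n\times n$ matrices, so that there are as many equations as unknowns. Put $d=n^2+m$, identify $\mathbb R^{n\times n}\times\mathbb R^m$ with $\mathbb R^d$, and for $z=(X,y)$ define

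$$F(z)=\Big(X\big(C-\textstyle\sum_i y_iA_i\big),\ \big(\operatorname{trace}(A_iX)-b_i\big)_{i=1}^m\Big),\qquad e=(I,0).$$

Then $z(\mu):=(X(\mu),y(\mu))$ satisfies

$$F(z(\mu))=\mu e. \tag{2}$$

The components of $F:\mathbb R^d\to\mathbb R^d$ are polynomials of degree at most two. Its Jacobian matrix $J(z)$ is therefore affine in $z$, and integrating along a segment gives

$$F(z)-F(w)=J\Big(\frac{z+w}{2}\Big)(z-w)\qquad(z,w\in\mathbb R^d). \tag{3}$$

The next two lemmas are standard. We include their usual proofs to keep the paper self-contained.

**LEMMA 1.1.** *The central path is bounded for $0<\mu\le1$.*

*Proof.* The matrix $X(\mu)-X^0$ is orthogonal to every $A_i$, while $S(\mu)-S^0$ lies in their span. Expanding $(X(\mu)-X^0)\bullet(S(\mu)-S^0)=0$ gives

$$X(\mu)\bullet S^0+X^0\bullet S(\mu)=n\mu+X^0\bullet S^0.$$

Since $X^0,S^0\succ0$, this bounds the traces, and hence the entries, of the positive definite matrices $X(\mu)$ and $S(\mu)$. Linear independence of the $A_i$ then bounds $y(\mu)$. $\square$

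**LEMMA 1.2.** *The matrix $J(z(\mu))$ is nonsingular for every $\mu>0$, and $z(\mu)$ is analytic on $(0,\infty)$.*

*Proof.* Write $X=X(\mu)$ and $S=S(\mu)$. Let $(U,v)$ be in the kernel of $J(z(\mu))$, and put $V=\sum_i v_iA_i$. Then $US=XV$ and $\operatorname{trace}(A_iU)=0$ for all $i$. Consequently

$$0=\operatorname{trace}(VU)=\operatorname{trace}(VXVS^{-1})=\|X^{1/2}VS^{-1/2}\|_F^2 .$$

Thus $V=0$, which gives $v=0$ and $U=0$.

The analytic inverse function theorem now provides a solution $(\tilde X(\nu),\tilde y(\nu))$ of $F=\nu e$ that is analytic for $\nu$ near $\mu$ and equals $z(\mu)$ at $\nu=\mu$. The symmetric matrix $\tilde S=C-\sum_i\tilde y_iA_i$ stays positive definite for $\nu$ near $\mu$, so $\tilde X=\nu\tilde S^{-1}$ is symmetric and positive definite as well. By uniqueness in (1), this solution is $z(\nu)$. $\square$

## 2. Proof of convergence.

**THEOREM 2.1.** *Suppose that $A_1,\dots,A_m$ are linearly independent and that* (P) *and* (D) *are strictly feasible. Then $(X(\mu),y(\mu),S(\mu))$ converges to a primal-dual optimal solution as $\mu\downarrow0$.*

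*Proof.* Suppose that some coordinate $f(\mu)=z_k(\mu)$ does not converge. By Lemma 1.1,

$$\alpha:=\liminf_{\mu\downarrow0}f(\mu)<\limsup_{\mu\downarrow0}f(\mu)=:\beta .$$

Since $f$ is analytic and nonconstant, $f'$ has at most countably many zeros. Choose $a\in(\alpha,\beta)$ different from the values of $f$ at these zeros. By the intermediate value theorem there are infinitely many distinct $\mu_1,\mu_2,\dots>0$ with

$$f(\mu_i)=a,\qquad f'(\mu_i)\ne0.$$

Put $z^i=z(\mu_i)$, and define the polynomial

$$p(z)=\det\big(J(z)\text{ with its $k$th column replaced by }e\big).$$

Differentiating (2) gives $J(z^i)\,z'(\mu_i)=e$. By Cramer's rule and Lemma 1.2,

$$p(z^i)=f'(\mu_i)\det J(z^i)\neq0. \tag{4}$$

For $i\ne j$, equations (2) and (3) give

$$J\Big(\frac{z^i+z^j}{2}\Big)\,\frac{z^i-z^j}{\mu_i-\mu_j}=e .$$

The $k$th coordinate of $z^i-z^j$ is $a-a=0$. Hence $e$ is a linear combination of the columns of this matrix other than the $k$th, and so

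$$p\Big(\frac{z^i+z^j}{2}\Big)=0\qquad(i\ne j). \tag{5}$$

By (4) and (5), the polynomials $p_j(z):=p\big((z+z^j)/2\big)$ satisfy $p_j(z^i)\ne0$ if and only if $i=j$. They are therefore linearly independent, since evaluating a finite relation $\sum_j c_jp_j=0$ at $z^i$ gives $c_i=0$. But there are infinitely many of them, and they all lie in the finite-dimensional space of polynomials of degree less than $d$ in $d$ variables. This is a contradiction.

Thus $X(\mu)$ and $y(\mu)$ converge, and so does $S(\mu)=C-\sum_i y_i(\mu)A_i$. The limit is feasible, and it is optimal because the duality gap $X(\mu)\bullet S(\mu)=n\mu$ tends to zero. $\square$

## 3. A counterexample with an explicit central path.

The matrices in the relative interior of the primal optimal set have a common range space. The *analytic center* of that set is the optimal matrix whose restriction to this space has the largest determinant. Goldfarb and Scheinberg [8] asserted that it is always the limit of $X(\mu)$.

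This was refuted in [10] by a $4\times4$ example, whose limit is found from the stationarity equations on level sets and the maximal complementarity of limit points. The same paper states a $5\times5$ second order cone example without proof, and further examples appear in [11]. The problem below is a pared-down variant of that second order cone example. Its entire central path can be verified by one matrix multiplication.

We minimize $3w$ subject to

$$X=\begin{bmatrix}u&v&0&0\\ v&w&0&0\\ 0&0&v&0\\ 0&0&0&5-u\end{bmatrix}\succeq0 .$$

This is (P) with $C=\operatorname{diag}(0,3,0,0)$ and the seven independent constraints

$$x_{11}+x_{44}=5,\qquad x_{33}=x_{12},\qquad x_{13}=x_{14}=x_{23}=x_{24}=x_{34}=0.$$

A matrix $S\in S^4$ satisfies the dual equation for some $y$ exactly when $S-C$ is orthogonal to $\partial X/\partial u$, $\partial X/\partial v$, and $\partial X/\partial w$, that is, when

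$$s_{11}=s_{44},\qquad 2s_{12}+s_{33}=0,\qquad s_{22}=3. \tag{6}$$

For $t>0$ let

$$X_t=\begin{bmatrix}3&t&0&0\\ t&t^2&0&0\\ 0&0&t&0\\ 0&0&0&2\end{bmatrix},\qquad S_t=\begin{bmatrix}t^2&-t&0&0\\ -t&3&0&0\\ 0&0&2t&0\\ 0&0&0&t^2\end{bmatrix}.$$

Both matrices are feasible and positive definite, and $X_tS_t=2t^2I$. The standing assumptions therefore hold, and $(X_t,S_t)$ is the central path with $\mu=2t^2$. In particular,

$$X(\mu)\to\operatorname{diag}(3,0,0,2)\qquad\text{as }\mu\downarrow0.$$

The optimal value is $0$, and $w=0$ forces $v=0$. So the optimal set consists of the matrices $\operatorname{diag}(u,0,0,5-u)$ with $0\le u\le5$. Its analytic center maximizes $u(5-u)$ and equals $\operatorname{diag}(\tfrac52,0,0,\tfrac52)$, which is not the limit of the central path.

As expected, strict complementarity fails. A dual optimal $S$ annihilates $\operatorname{diag}(3,0,0,2)$, so its first and fourth rows vanish. Then (6) and $S\succeq0$ give $S=C$. Hence $\operatorname{rank}X+\operatorname{rank}S\le3$ for every optimal pair.

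The diagonal blocks of $X$ have order at most two, and $-\ln\det X$ is the usual barrier for one rotated second order cone and two linear inequalities. The example thus also covers second order cone optimization.

## 4. Conclusions and future work.

Under the assumptions of [10], namely independent constraints and strict feasibility of both problems, we have given

- a proof of convergence of the central path in which one determinant and a dimension count take the place of real algebraic geometry;
- one explicit example showing, for both semidefinite and second order cone optimization, that the limit need not be the analytic center of the optimal set.

The semialgebraic approach yields more than convergence. In particular, it bounds the distance to the limit by $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+n^2)}$ [2]. Our proof gives no rate, and it would be interesting to know whether a similarly short argument can supply one.
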